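# The Label Complexity of Active Logistic Regression on the Sphere, to Within O(d) Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

For well-specified logistic regression with inputs uniform on a sphere, Mussmann and Dasgupta showed that active learning has expected excess error of order $\mathrm{err}^*d/n$, where $\mathrm{err}^*$ is the Bayes error. Their upper and lower bounds differ by a large constant factor, and the upper bound needs $n\gtrsim d^4/(\mathrm{err}^*)^9$. We determine the minimax number of labels up to an *additive* $O(d)$. The result holds simultaneously for every target error, every dimension above a universal constant, and a range of Bayes errors containing that of their upper bound. The answer has three terms, each with an exact constant: a cost of search, a cost of averaging out noise, and a logarithmic cost of not knowing where the best queries lie. We also prove their conjecture that non-adaptive experimental design has the same rate as random sampling. Even the leading constants agree.

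## 1. Introduction

An active learner chooses the points to be labeled, and we would like to know how many labels this saves. Mussmann & Dasgupta (2022) studied the question for inputs uniform on a sphere of radius $r$ in $\mathbb R^d$, with logistic labels whose weight vector has norm $M$. For large $n$, they placed the optimal expected excess error between $\frac1{250000}\mathrm{err}^*\frac dn$ and $26001\,\mathrm{err}^*\frac dn$. They concluded that the benefit of active learning lies in the constants. This leaves open what the constants are, when this rate begins, and what happens before it does.

One formula answers all three questions. Let $q$ be the density at zero of the margin $w^*\cdot x$; for small Bayes error, $q\approx \mathrm{err}^*/\ln4$. We show that the number of labels needed for expected excess error $\varepsilon$ is $\widetilde N(\varepsilon)\pm O(d)$, where
$$
\widetilde N(\varepsilon)=(d-1)\left[\frac q\varepsilon+\log_2\frac1{q+\varepsilon}+\Big(1+\frac4{M^2r^2}\Big)\ln\Big(1+\frac q\varepsilon\Big)\right]. \tag{1}
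$$
The constant in $O(d)$ is universal, and no limit is taken.

*Table 1. Labels needed for expected excess error $\varepsilon$. The earlier bounds require $\varepsilon$ to be small in terms of $d$ and $Mr$, as does our last row. The constants $C,d_0$ are universal, and $\bar\jmath\le4q$ is defined in Section 4.1.*

| Sampling | Result type | Mussmann & Dasgupta | This paper |
|---|---|---|---|
| Adaptive | Lower bound | $\mathrm{err}^*d/(250000\,\varepsilon)$ | $\widetilde N(\varepsilon)-Cd$ |
| Adaptive | Upper bound | $26001\,\mathrm{err}^*d/\varepsilon$ | $\widetilde N(\varepsilon)+Cd$, for $d\ge d_0$ |
| Non-adaptive | Lower bound | conjectured | $(d-1)(q/\varepsilon-6)/\bar\jmath$ |
| Random | Upper bound | $240000\,d\ln d/\varepsilon$ | $(1+o(1))(d-1)q/(\bar\jmath\varepsilon)$ |

The lower bound rests on a trade-off. A query on the true boundary carries the most Fisher information, but its label is a fair coin. A query far from the boundary can carry a full bit of mutual information, but almost no Fisher information. A learner needs both kinds, so the two costs add. The main difficulty is to price the mutual information at fine scales with only $O(d)$ loss. We do this with auxiliary Gaussian observations that the learner never sees. The upper bound uses bisection, with no repeated queries, followed by stochastic approximation on the sphere.

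Our contributions are:

- A lower bound $\widetilde N(\varepsilon)-O(d)$ for all adaptive learners, including those that return nonlinear classifiers.
- An efficient algorithm that uses $\widetilde N(\varepsilon)+O(d)$ labels.
- A proof of the conjecture on non-adaptive design, with the exact leading constant.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 discusses them, and Section 6 concludes. All proofs are in the appendix.

## 2. Related work

Without noise, homogeneous halfspaces on the sphere can be actively learned with roughly $d\log(1/\varepsilon)$ labels (Dasgupta et al., 2005; Balcan et al., 2007). Under Tsybakov noise the rates are polynomial, and are known up to constant or logarithmic factors (Castro & Nowak, 2007; Wang & Singh, 2016).

For logistic regression, Mussmann & Liang (2018) related the asymptotic efficiency of uncertainty sampling to the inverse error. Chaudhuri et al. (2015) analyzed two-stage active maximum likelihood. Zhou et al. (2025) gave an algorithm that is polynomially competitive on every instance, up to logarithmic factors. Fu & Ning (2026) found rates, up to logarithms, for imbalanced pools. To our knowledge, the bounds of Mussmann & Dasgupta (2022) are the best available for the problem studied here.

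Random sampling is better understood. For Gaussian inputs, the optimal order of the error is known in finite samples (Hsu & Mazumdar, 2024; Chardon et al., 2024; Chen & Mazumdar, 2026). Our random sampling upper bound is a classical calculation, included only to complete the proof of the conjecture.

Several of our tools come from earlier work.

- The reduction to $d-1$ planar searches along a binary tree is the dimension coupling of Chen et al. (2017), who treated labels flipped with a constant probability. We let the search depth vary with the level, and show that logistic noise needs no error correction.
- Our second phase is a spherical version of the procedure of Robbins & Monro (1951). First-order efficiency for one-dimensional binary data is known; see Kipnis & Duchi (2022), and Joseph (2004) for refined step sizes. Lai & Robbins (1979) showed that such procedures incur a cumulative squared design error of order $\log n$. This is the phenomenon behind the third term of (1).
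- The lower bounds adapt the van Trees inequality (Gill & Levit, 1995), the Gaussian smoothing argument of Kakade & Ng (2005), and the counting of cells used by Long (1995).

What is new is the additive trade-off between the two kinds of information, and its exact attainment uniformly in the dimension and the noise level.

## 3. Setting

The input $x$ is uniform on the sphere of radius $r$ in $\mathbb R^d$. The label $y\in\{-1,1\}$ has probability $\sigma(y\,w^*\cdot x)$, where $\sigma$ is the sigmoid and $\|w^*\|=M$. Only $B=Mr$ matters, so we rescale to $\|x\|=1$ and $w^*=Bu$ with $\|u\|=1$. Put
$$p=d-1,\qquad h=p/B^2,\qquad \gamma=1+4/B^2 .$$
**Throughout, $d\ge3$, $h\le1$ and $0<\varepsilon\le1/2$.** The upper bounds of Mussmann & Dasgupta assume $h\le1/144$. The letters $c,C$ denote positive universal constants, which may change from line to line.

Write $z=w^*\cdot x$, $T(z)=\tanh(z/2)$ and $\chi(z)=1-T(z)^2=4\sigma'(z)$. The excess error of a measurable classifier $f$ is
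$$L(f,u)=\mathrm{err}(f)-\mathrm{err}^*=\mathbb E_x\big[|T(z)|\,\mathbf 1\{f(x)\ne\operatorname{sign}z\}\big].$$
We identify a unit vector $\hat u$ with the classifier $\operatorname{sign}(\hat u\cdot x)$.

An *adaptive* learner may query any points of the sphere, one after another. A *non-adaptive* learner chooses all its points before it sees a label. *Random sampling* uses independent uniform points. Learners may be randomized, may know $d$ and $B$, and may return any classifier. Let $N_{\rm ad}(\varepsilon)\le N_{\rm non}(\varepsilon)\le N_{\rm rand}(\varepsilon)$ be the smallest label budgets with which the three kinds of learner can guarantee $\mathbb EL\le\varepsilon$ for every $u$.

## 4. Results

### 4.1. Bayes error

On $(-B,B)$, the margin $z$ has density $q(1-z^2/B^2)^{(p-2)/2}$, where
$$q=\frac{\Gamma(d/2)}{B\sqrt\pi\,\Gamma(p/2)} .$$
We write $m=q/\varepsilon$. Define
$$j(z)=\chi(z)(1-z^2/B^2),\qquad \bar\jmath=\mathbb E_x\,j(z).$$
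The number $j(z)$ is the trace of the Fisher information about $u$ in a query with margin $z$, as a fraction of its largest possible value.

**Lemma 4.1.** *We have $\sqrt{h/(4\pi)}\le q\le\sqrt{h/(2\pi)}$ and $\mathrm{err}^*\ge cq$. Moreover, both $\mathrm{err}^*/(q\ln4)$ and $\bar\jmath/(4q)$ lie in $[1-Ch,\,1]$.*

### 4.2. Excess error and angle

We measure the accuracy of a unit vector $\hat u$ by $X=\|\hat u-u\|^2/h$.

**Lemma 4.2.** *For every unit vector $\hat u$, $\;L(\hat u,u)\le\min\{qX/4,\ \sqrt{hX}/2\}$. For every classifier $f$ and all unit vectors $u,u'$ at angle $\theta$,*
$$L(f,u)+L(f,u')\ge c\min\{\theta,\theta^2/q\}.$$

### 4.3. Fisher information and mutual information tools

Draw $u$ uniformly from the sphere and run any learner for $n$ queries, whose margins are $z_1,\dots,z_n$. Let $H$ consist of the learner's random seed and the labels. Define
$$J=\sum_t\mathbb E\,j(z_t),\qquad I=I(u;H),\qquad A=\sum_t\mathbb E\big[T(z_t)^2\chi(z_t)\big].$$
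Mutual information is measured in nats. The quantity $A$ charges queries that are near the boundary but not on it.

**Lemma 4.3.** *If $\mathbb EL\le\varepsilon$, then*

*(a) $J\ge p(m-6)$;*

*(b) $I\ge\frac p2\ln\frac1{\varepsilon(q+\varepsilon)}-Cp$.*

*For every learner,*

*(c) $I\le p\ln\frac1q+\frac A2+Cp$;*

*(d) $n\ge J+\frac I{\ln2}+\big(\gamma-\frac1{\ln4}\big)A$.*

Parts (a) and (b) say how much information of each kind is needed. Part (c) says that mutual information beyond $p\ln(1/q)$ must be paid for through $A$. Part (d) says that all three quantities draw on one budget.

### 4.4. Lower bounds

**Theorem 4.4.** $N_{\rm ad}(\varepsilon)\ge\widetilde N(\varepsilon)-Cd$.

**Theorem 4.5.** *We have $N_{\rm non}(\varepsilon)\ge p(m-6)/\bar\jmath$. Also, $N_{\rm non}(\varepsilon)\ge cd/\varepsilon$ whenever $\varepsilon\le c$.*

### 4.5. Algorithms for upper bounds

For random sampling we use maximum likelihood. The adaptive algorithm uses the following planar search.

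**Bisect$(e,e',b)$.** For orthonormal $e,e'$, let $v(t)=e\cos t+e'\sin t$. Start with the interval $[-\pi,\pi]$. Repeat $b$ times: let $t$ be the midpoint, query $v(t+\pi/2)$, and keep the upper half if the label is $+1$ and the lower half otherwise. Return $v(t)$ at the final midpoint $t$.

**Algorithm 1.** The inputs are integers $b\ge0$ and $K\ge k_0$, where $k_0$ is a universal constant.

1. *Search.* Begin with a list containing an orthonormal basis. At level $l=1,2,\dots$, pair up the list and replace each pair $e,e'$ by Bisect$(e,e',b+l+1)$, keeping any unpaired vector. Let $\hat u$ be the last remaining vector.
2. *Sweeps.* For $k=k_0,\dots,K-1$, draw a uniformly random orthonormal basis $x_1,\dots,x_p$ of $\hat u^\perp$ and query its labels $y_1,\dots,y_p$. With $a=2/k$, set
$$\hat u\leftarrow\sqrt{1-a^2h}\;\hat u+\frac aB\sum_{i=1}^py_ix_i .$$
3. Return $\hat u$.

The update preserves $\|\hat u\|=1$. When $\varepsilon$ is well below $q$, we take $b=\lceil\log_2(1/q)\rceil$ and $K=\lceil m+\gamma\ln m+C\rceil$.

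### 4.6. Upper bounds

**Theorem 4.6.** *For fixed $d,B$ and $\varepsilon\to0$, $\;N_{\rm rand}(\varepsilon)\le(1+o(1))\,pm/\bar\jmath$. Hence, by Theorem 4.5, $N_{\rm non}(\varepsilon)/N_{\rm rand}(\varepsilon)\to1$.*

**Theorem 4.7.** *There is a universal $d_0$ such that, for $d\ge d_0$, Algorithm 1 gives*
$$N_{\rm ad}(\varepsilon)\le\widetilde N(\varepsilon)+Cd .$$
*For $3\le d<d_0$, a variant gives $N_{\rm ad}(\varepsilon)\le\widetilde N(\varepsilon)+C+C\ln^2(1+m)$.*

Since $\widetilde N(\varepsilon)/p=m+\log_2(1/\varepsilon)+O(\ln(1+m))$, Theorems 4.4 and 4.7 give our main result.

**Corollary 4.8.** *For $d\ge d_0$, $\;|N_{\rm ad}(\varepsilon)-\widetilde N(\varepsilon)|\le Cd$. Moreover, as $\varepsilon\to0$, uniformly over all $d\ge3$ and $Mr\ge\sqrt{d-1}$,*
$$N_{\rm ad}(\varepsilon)=(1+o(1))\,(d-1)\Big(\frac q\varepsilon+\log_2\frac1\varepsilon\Big).$$

## 5. Discussion

Inverting (1) gives the whole minimax learning curve for $d\ge d_0$. While $n\le p\log_2(1/q)$, the optimal excess error is $\Theta(2^{-n/p})$. After that point, with $n=p\log_2(1/q)+kp$ and $k$ above a constant, it is
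$$\frac q{k-\gamma\ln k+O(1)} .$$
So the rate $\mathrm{err}^*d/n$ holds once $n$ is of order $d\log(1/\mathrm{err}^*)$, far earlier than $d^4/(\mathrm{err}^*)^9$.

For fixed $d,B$ and large $n$, the optimal excess error is asymptotic to $pq/n$ with adaptivity and to $pq/(\bar\jmath n)$ without it. When the Bayes error is small, these are about $\mathrm{err}^*(d-1)/(n\ln4)$ and $(d-1)/(4n)$. The limiting data efficiency, which is the ratio of the label complexities, is exactly
$$\frac1{\bar\jmath}=\frac{\ln2}{2\,\mathrm{err}^*}\Big(1+O\big((\mathrm{err}^*)^2\big)\Big).$$

Two limitations remain. First, we have not computed $d_0$. Below it, our upper bound matches the first two terms of (1) but does not identify the third. Second, Algorithm 1 uses the value of $Mr$, which the algorithm of Mussmann & Dasgupta does not. Their lower bound and ours both allow this knowledge. We do not know how many extra labels an unknown norm costs.

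## 6. Conclusion

In this model the label complexity of active learning is now known to within a constant number of labels per dimension. The optimal learner gains exponentially until its excess error reaches the order of the Bayes error, and its advantage then settles to an explicit constant factor. Choosing all the queries in advance gives no asymptotic gain over random sampling.

# Appendix

Appendix A proves the geometric lemmas and Appendix B proves Lemma 4.3. The lower bounds follow in Appendices C and D, and the upper bounds in Appendices E and F. Auxiliary symbols are local to the argument that introduces them.

## A. General sphere lemmas

**Proof of Lemma 4.1.** Log-convexity of $\Gamma$ gives $\sqrt{(p-1)/2}\le\Gamma(d/2)/\Gamma(p/2)\le\sqrt{p/2}$, which bounds $q$.

Bernoulli's inequality gives $(1-z^2/B^2)_+^{p/2}\ge1-hz^2/2$. So the density of $z$, with or without an extra factor $1-z^2/B^2$, lies between $q(1-hz^2/2)_+$ and $q$. Now integrate against $\sigma(-|z|)$ and $\chi(z)$. Their integrals over $\mathbb R$ are $\ln4$ and $4$, and their second moments are finite. ∎

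**Proof of Lemma 4.2.** Let $\theta=\angle(\hat u,u)$. The two halfspaces disagree with probability $\theta/\pi\le\|\hat u-u\|/2=\sqrt{hX}/2$.

Direct integration gives $\mathbb E|z|=2q/h$, and symmetry gives $\mathbb E[z\operatorname{sign}(\hat u\cdot x)]=\cos\theta\,\mathbb E|z|$. Since $|T(z)|\le|z|/2$,
$$L(\hat u,u)\le\tfrac14(1-\cos\theta)\,\mathbb E|z|=qX/4 .$$

For the second claim, project $x$ onto a plane containing $u,u'$. The polar angle of the projection is uniform and independent of its length $R$. Also $\Pr(R^2\ge1/p)=(1-1/p)^{(p-1)/2}\ge e^{-1/2}$.

The halfspaces disagree on two arcs of length $\theta$. On the middle halves of these arcs, if $R^2\ge1/p$, both margins have absolute value at least $\sin(\theta/4)/\sqrt h$. At each such point, $f$ disagrees with one of the halfspaces. So the sum of the excess errors is at least
$$c\,\theta\tanh\frac{\sin(\theta/4)}{2\sqrt h}\ge c'\min\{\theta,\theta^2/q\}.\qquad∎$$

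## B. Lower bound setup and lemmas

Let $\mathrm{kl}(z,z')$ be the Kullback–Leibler divergence of a label with logit $z$ from a label with logit $z'$. It equals $\int_{z'}^z(t-z')\sigma'(t)\,dt$, and $\ln\sigma'$ is 1-Lipschitz. These facts and Pinsker's inequality give
$$\mathrm{kl}(z,z')\le\tfrac18(z-z')^2\min\{1,\chi(z)e^{|z-z'|}\}, \tag{2}$$
$$\mathrm{kl}(z,z')\ge c\,\chi(z')\min\{1,(z-z')^2\},\qquad \mathrm{kl}(z,z')\ge\tfrac12(T(z)-T(z'))^2. \tag{3}$$

We repeatedly use a standard fact. The conditional mutual information between $u$ and an observation is at most the expected divergence of the observation's true conditional law from any prediction based on the conditioning variables.

### B.1. Proof of Lemma 4.3(a)

Let $P_u$ be the projection onto $u^\perp$. For the returned classifier $f$, define the smooth tangent field
$$F(u)=\mathbb E_x\big[f(x)\,\chi(Bu\cdot x)\,P_ux\big].$$
We will use $|z|\chi(z)\le2|T(z)|$, which is equivalent to $|z|\le\sinh|z|$.

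*Divergence of $F$.* On the sphere, $\operatorname{div}_u(P_ux)=-p\,u\cdot x$. Since $\chi'=-T\chi$,
$$-\operatorname{div}F=B\,\mathbb E_x[f(x)\rho(z)],\qquad \rho(z)=T(z)\chi(z)(1-z^2/B^2)+hz\chi(z).$$
The function $\rho$ is odd, has the sign of $z$, and satisfies $|\rho|\le3|T|$. Its product with the density of $z$ is $-\frac d{dz}\big[q\chi(z)(1-z^2/B^2)^{p/2}\big]$. Hence $\mathbb E|\rho(z)|=2q$, and
$$-\operatorname{div}F\ge B\,\big(2q-6L(f,u)\big). \tag{4}$$

*Length of $F$.* Fix a unit vector $e\perp u$ and write $e\cdot x=\omega\sqrt{1-z^2/B^2}$. Then $\omega$ is symmetric and independent of $z$, with $\mathbb E\omega^2=1/p$. So $s=(-\omega\operatorname{sign}z)_+$ is independent of $z$, with $\mathbb Es^2=1/(2p)$.

The field vanishes at $u$ when $f=\operatorname{sign}z$. Subtracting this case gives, for every $\lambda>0$,
$$\tfrac12e\cdot F\le\mathbb E\big[\mathbf 1\{f\ne\operatorname{sign}z\}\chi s\big]\le\lambda L+\mathbb E(\chi s-\lambda|T|)_+ .$$
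Because $\chi\le2|T|/|z|\le1$, we have $(\chi s-\lambda|T|)_+\le(s-\lambda|z|/2)_+$. The density of $z$ is at most $q$, so the last expectation is at most $2q\,\mathbb Es^2/\lambda=q/(p\lambda)$. Optimizing over $\lambda$ and $e$ yields
$$\|F(u)\|^2\le16\,q\,L(f,u)/p. \tag{5}$$

*Integration by parts.* The spherical gradient of the log-likelihood is $Z=\frac B2\sum_t(y_t-T(z_t))P_ux_t$. Its terms are martingale differences, so $\mathbb E\|Z\|^2=B^2J/4$.

Fixing the seed and the labels fixes the queries and $f$. Integrate by parts in $u$, then sum over the labels and average over the seed. This gives $\mathbb E[Z\cdot F]=-\mathbb E\operatorname{div}F$. By (4), (5) and Cauchy–Schwarz,
$$(2q-6\varepsilon)_+^2\le4Jq\varepsilon/p .$$
Therefore $J\ge pm(1-3/m)_+^2\ge p(m-6)$. ∎

### B.2. Proof of Lemma 4.3(b)

Put $\vartheta=\sqrt{\varepsilon(q+\varepsilon)}$ and fix $f$. By Lemma 4.2, for $t\ge1$ the set $\{u:L(f,u)\le t\varepsilon\}$ has angular diameter at most $Ct\vartheta$. A cap of angular radius $\alpha$ has probability at most $\alpha^p$, since $\int_0^\pi\sin^{p-1}\ge2/p$. Hence
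$$\mathbb E_u\,e^{-pL(f,u)/\varepsilon}\le\sum_{t=1}^\infty e^{-p(t-1)}(Ct\vartheta)^p\le(C'\vartheta)^p .$$
Apply the Donsker–Varadhan inequality to the posterior of $u$ and average over $H$. The result is $I\ge-p\,\mathbb EL/\varepsilon-p\ln(C'\vartheta)$. ∎

### B.3. Proof of Lemma 4.3(c)

We add observations that make each margin predictable with an exactly Gaussian error. We then show that these observations reveal little.

**Step 1: auxiliary observations.** Fix a sufficiently small universal $v\in(0,1)$. Let $W$ and $W'$ each equal $w^*$ plus independent $N(0,v\,\mathrm{Id})$ noise. Let $\mathcal G_t$ be generated by $W$, the seed and $y_1,\dots,y_{t-1}$. Define $\mathcal G_t$-measurable variables $a_t,\mu_t,b_t$ by
$$a_t=\mathbb E[\chi(z_t)\mid\mathcal G_t],\qquad T(\mu_t)=\mathbb E[T(z_t)\mid\mathcal G_t],\qquad b_t=\mathbb E[\mathrm{kl}(z_t,\mu_t)\mid\mathcal G_t].$$
No $\mathcal G_t$-measurable logit has smaller conditional expected divergence than $\mu_t$. By Jensen's inequality, $a_t\le\chi(\mu_t)$.

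Starting from $\Lambda_1=\mathrm{Id}/v$, set
$$s_t=x_t^\top\Lambda_t^{-1}x_t\in(0,v],\qquad\eta_t=a_ts_t,\qquad\Lambda_{t+1}=\Lambda_t+\eta_tx_tx_t^\top .$$
These are also $\mathcal G_t$-measurable. At step $t$, $\operatorname{tr}\Lambda_t^{-1}$ decreases by $\eta_t\|\Lambda_t^{-1}x_t\|^2/(1+\eta_ts_t)\ge a_ts_t^3/2$. So
$$\sum_ta_ts_t^3\le2d. \tag{6}$$

Let $O_t=\sqrt{\eta_t}\,z_t+g_t$, with independent standard Gaussians $g_t$, and define
$$\hat z_t=x_t^\top\Lambda_t^{-1}\Big(W'/v+\sum_{i<t}\sqrt{\eta_i}\,O_ix_i\Big).$$
The noises in $W'$ and the $O_i$ affect neither the queries nor the weights. Hence, given $(u,H,W)$, the error $\xi_t=\hat z_t-z_t$ is exactly $N(0,s_t)$.

Let $\mathcal G_t^+$ be generated by $\mathcal G_t,W',O_1,\dots,O_{t-1}$. The chain rule gives
$$I\le I(u;W,W')+\sum_tI(u;y_t\mid\mathcal G_t^+)+\sum_tI(u;O_t\mid\mathcal G_t^+,y_t). \tag{7}$$

Comparing volumes in a spherical shell shows that the sphere has a $\sqrt h$-net of size at most $2d(3/\sqrt h)^p$. The law of $(W,W')$ under $u$ has divergence at most $B^2h/v=p/v$ from its law under the nearest net point. Predicting with the uniform mixture over the net gives
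$$I(u;W,W')\le p\ln(1/q)+Cp. \tag{8}$$

**Step 2: a weighted bound on $b_t$.** We claim that
$$\sum_t\mathbb E\big[s_t^{1/3}b_t\big]\le Cd. \tag{9}$$
For $l\ge0$, let $\mathcal T_l=\{t:\ 2^{-l-1}<s_t/v\le2^{-l}\}$. Membership of $t$ in $\mathcal T_l$ is $\mathcal G_t$-measurable, and (6) gives $\sum_{t\in\mathcal T_l}a_t\le Cd\,8^l$.

Consider the Bayesian logistic forecaster with prior $N(W,v\,\mathrm{Id})$ that predicts and updates only at times in $\mathcal T_l$. Its prediction at time $t$ is $\mathcal G_t$-measurable. So its expected total log loss exceeds that of $w^*$ by at least $\mathbb E\sum_{t\in\mathcal T_l}b_t$.

Put $\tau=v8^{-l}$. By the Donsker–Varadhan inequality, the forecaster's total log loss is at most the average total loss of $w'\sim N(w^*,\tau\,\mathrm{Id})$, plus the divergence of this Gaussian from the prior. Using (2),
$$\mathbb E\sum_{t\in\mathcal T_l}b_t\le C\tau\,\mathbb E\sum_{t\in\mathcal T_l}a_t+\frac d2\Big(\frac\tau v+\ln\frac v\tau\Big)\le Cd\,(l+1).$$
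Multiplying by $2^{-l/3}$ and summing over $l$ proves (9).

**Step 3: information in $O_t$.** We drop the index $t$. Predict $z$ by $\tilde z=\mu$ if $|\hat z-\mu|\le1$, and by $\tilde z=\hat z$ otherwise. We always have $|z-\tilde z|\le1+|\xi|$. If $|z-\mu|\le1/2$, we also have $(z-\tilde z)^2\le(z-\mu)^2+\xi^2\mathbf 1\{|\xi|>1/2\}$. Therefore
$$\mathbb E_\xi(z-\tilde z)^2\le C\min\{1,(z-\mu)^2\}+Cs^3 .$$
The Gaussian divergence is $\eta(z-\tilde z)^2/2$. Since $\eta=as$ and $a\le\chi(\mu)$, (3) gives
$$I(u;O_t\mid\mathcal G_t^+,y_t)\le C\,\mathbb E[s_tb_t+a_ts_t^3]. \tag{10}$$

**Step 4: information in $y_t$.** Put $\delta=s^{1/6}$, which is small because $v$ is. Let $\nu\in[-2\delta,2\delta]$ be a $\mathcal G_t$-measurable minimizer of
$$R=\mathbb E\big[(z-\nu)^2\mathbf 1\{|z|\le2\delta\}\mid\mathcal G_t\big].$$
Comparison with $0$ gives $R\le\mathbb E[z^2\mathbf 1\{|z|\le2\delta\}\mid\mathcal G_t]$. Comparison with $\mu$ clipped to $[-2\delta,2\delta]$ gives $R\le Cb$, by the second inequality in (3). A convex combination of these two bounds is
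$$R\le(1-3\delta^2)\,\mathbb E\big[z^2\mathbf 1\{|z|\le2\delta\}\mid\mathcal G_t\big]+C\delta^2b. \tag{11}$$

Predict the label with logit $\nu$ if $|\hat z|\le\delta$, and with logit $\hat z$ otherwise. Let $k(z)$ be the resulting divergence, averaged over $\xi\sim N(0,\delta^6)$. We bound it using (2).

- If $|z|\le\delta/2$, then $8k(z)\le(z-\nu)^2+\mathbb E[\xi^2\mathbf 1\{|\xi|>\delta/2\}]\le(z-\nu)^2+Cs^3\chi(z)$.
- If $\delta/2<|z|\le2\delta$, then $8k(z)\le(z-\nu)^2+\delta^6\le(z-\nu)^2+\delta^2z^2$.
- If $|z|>2\delta$, then $k(z)\le C\Pr(|\xi|\ge|z|/2)+C\delta^6\chi(z)$. The probability is at most $2e^{-z^2/(8\delta^6)}\le2e^{-|z|-1/(4\delta^4)}$. Since $\chi(z)\ge e^{-|z|}$ and $T(z)^2\ge c\delta^2$, we get $2k(z)\le T(z)^2\chi(z)$.

On $|z|\le2\delta$ we have $T^2\chi\ge(1-2\delta^2)z^2/4$. Combining the three cases with (11) gives
$$2I(u;y_t\mid\mathcal G_t^+)\le\mathbb E[T(z_t)^2\chi(z_t)]+C\,\mathbb E[s_t^{1/3}b_t+a_ts_t^3]. \tag{12}$$

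Insert (8), (10) and (12) into (7). By (6) and (9), the error terms sum to at most $Cd$. ∎

### B.4. Proof of Lemma 4.3(d)

Predicting every label by a fair coin gives $I\le\sum_t\mathbb E\,\mathrm{kl}(z_t,0)$. Now
$$\mathrm{kl}(z,0)=\sum_{i\ge1}\frac{T^{2i}}{2i(2i-1)}\le\frac{T^2}2+\Big(\ln2-\frac12\Big)T^4,$$
so $T^2\ge\mathrm{kl}(z,0)/\ln2+(1-1/\ln4)T^2\chi$. Also $1-j(z)=T^2+\chi z^2/B^2\ge T^2+4T^2\chi/B^2$. Together,
$$1\ge j(z)+\frac{\mathrm{kl}(z,0)}{\ln2}+\Big(\gamma-\frac1{\ln4}\Big)T^2\chi .$$
Sum over the queries and take expectations. ∎

## C. Adaptive lower bound

**Proof of Theorem 4.4.** A guarantee for every $u$ also holds for uniform $u$, so Lemma 4.3 applies.

If $m\le1$, parts (b) and (d) give $n\ge p\log_2\frac1{q+\varepsilon}-Cp$. The other terms of (1) are $O(p)$.

If $m>1$, then $\varepsilon(q+\varepsilon)\le2q^2/m$, so part (b) gives $I\ge p\ln\frac1q+\frac p2\ln m-Cp$. Part (c) then gives $A\ge p\ln m-Cp$. By parts (a) and (d), and since $\gamma\le3$,
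$$n\ge pm+p\log_2\frac1q+\frac{p\ln m}{\ln4}+\Big(\gamma-\frac1{\ln4}\Big)p\ln m-Cp\ge\widetilde N(\varepsilon)-C'p.\qquad∎$$

## D. Non-adaptive lower bound

**Proof of Theorem 4.5.** Non-adaptive queries are independent of $u$. Since $u$ is uniform, each $z_t$ has the law of the margin of a random input. So $J=n\bar\jmath$, and Lemma 4.3(a) gives the first claim. If $m\ge12$, it follows that $n\ge p/(8\varepsilon)$, because $\bar\jmath\le4q$.

If $m<12$, Lemma 4.3(b) gives $I\ge p\ln(c/\varepsilon)$. Write $y_t=\operatorname{sign}(z_t+\zeta_t)$ with independent logistic variables $\zeta_t$. Condition on these and on the seed, which are independent of $u$. After stereographic projection, the labels are the signs of $n$ quadratic polynomials in $p$ variables, and almost surely none vanishes.

Warren (1968) proved that $n\ge p$ polynomials of degree at most $2$ in $p$ variables realize at most $(8en/p)^p$ sign vectors in $\{-1,1\}^n$. Hence $I\le p\ln(8e\max\{n,p\}/p)$. So $\max\{n,p\}\ge cp/\varepsilon$, which proves the claim for $\varepsilon$ below a constant. ∎

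## E. Random sampling upper bound

**Proof of Theorem 4.6.** Here constants may depend on $d$ and $B$. Let $\hat w$ be the maximum likelihood estimate and $\hat u$ its direction, chosen arbitrarily if undefined. It is classical (van der Vaart, 2000, Chapter 5) that $\sqrt n(\hat w-w^*)$ converges in law to $N(0,Q^{-1})$, where $Q=\mathbb E[\sigma'(z)xx^\top]$. By symmetry, $Q$ acts on $u^\perp$ as multiplication by $\bar\jmath/(4p)$. So $nX$ converges in law to a variable with mean $4p/\bar\jmath$.

To pass to expectations, let $\Delta$ be the gradient at $w^*$ of the average logistic loss. It is an average of independent bounded centered vectors. Outside an event of exponentially small probability, $\frac1n\sum x_tx_t^\top\succeq\mathrm{Id}/(2d)$ and $\|\Delta\|<\lambda/2$, where $\lambda=\sigma'(B+1)/(2d)$. The convex loss is then $\lambda$-strongly convex on the unit ball about $w^*$, so $\|\hat w-w^*\|\le\|\Delta\|/\lambda$.

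Since $\mathbb E\|\Delta\|^4=O(n^{-2})$ and $X\le4/h$, the variables $nX$ are bounded in $L^2$. Thus $n\,\mathbb EX\to4p/\bar\jmath$. Lemma 4.2 gives $\limsup n\,\mathbb EL\le pq/\bar\jmath$. ∎

## F. Adaptive upper bound

### F.1. The search phase

**Lemma F.1.** *The search uses at most $p(b+7)$ labels. Its output satisfies*
$$\sqrt X\le C\big(1+2^{-b}/\sqrt h+Y\big),$$
*where $Y\ge0$ and $\mathbb Ee^{\lambda Y}\le e^{C\lambda}$ for $0\le\lambda\le\sqrt p/4$.*

*Proof.* There are $p$ calls to Bisect, of which at most $d\,2^{1-l}$ are at level $l$. So the number of labels is at most $p(b+1)+4d\le p(b+7)$.

*One call.* Consider a call of depth $\beta\ge2$, conditionally on the past. Let $\rho\,v(\varphi)$, with $\rho\ge0$, be the projection of $w^*$ onto its plane. The query at midpoint $t$ has margin $\rho\sin(\varphi-t)$. Put $\beta'=\min\{\beta,\max\{2,\lceil\log_2\rho\rceil\}\}$. Among the first $\beta'$ queries, let $E$ be the largest absolute margin of one whose label has the wrong sign, with $E=0$ if there is none.

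These queries use distinct points of a fixed grid of $2^{\beta'}\le\max\{4,2\rho\}$ equally spaced angles. A label is wrong with probability at most $e^{-|z|}$. A union bound gives
$$\Pr(E>s)\le e^{-s/2}\sum_{t\text{ in the grid}}e^{-\rho|\sin(\varphi-t)|/2}\le Ce^{-s/2}. \tag{13}$$

Each interval $[t_-,t_+]$ kept in the first $\beta'$ steps satisfies
$$\rho\sin(\varphi-t_-)\ge-E,\qquad\rho\sin(\varphi-t_+)\le E. \tag{14}$$
For an endpoint that was queried, this follows from the definition of $E$. For the endpoints $\pm\pi$, it follows from the first query. Applying (14) after $\beta'$ steps shows that the output angle $t$ satisfies
$$\rho|\sin(\varphi-t)|\le E+2\pi\rho2^{-\beta'}\le E+2\pi(1+\rho2^{-\beta}). \tag{15}$$
After two steps the interval is a quadrant, and (14) says that $w^*\cdot v(t_\pm)\ge-E$. Hence the output also satisfies $w^*\cdot v(t)\ge-\sqrt2E$.

*All calls.* The list stays orthonormal. Each call reduces the squared length of the projection of $w^*$ onto its span by $\rho^2\sin^2(\varphi-t)$. At each level, $\sum\rho^2\le B^2$. With $\theta=\angle(\hat u,u)$, (15) therefore gives
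$$B^2\sin^2\theta\le C\Big(p+B^24^{-b}+\sum_{i=1}^pE_i^2\Big).$$
If $\cos\theta\ge0$, then $pX=2B^2(1-\cos\theta)\le2B^2\sin^2\theta$. Otherwise the last call gives $B^2\cos^2\theta\le2E_p^2$, so $pX\le4B^2\le4B^2\sin^2\theta+8E_p^2$. This proves the bound on $\sqrt X$ with $Y=(\sum_iE_i^2/p)^{1/2}$.

Separating the terms with $E_i\le\sqrt p$ gives $Y\le1+\sum_iY_i$, where $Y_i=\min\{E_i^2/p,\,E_i/\sqrt p\}$. For $\lambda\le\sqrt p/4$, we have $e^{\lambda Y_i}\le1+(\lambda/p)E_i^2e^{E_i/4}$. By (13), the conditional mean of this is at most $1+C\lambda/p$. Multiplying over $i$ finishes the proof. ∎

### F.2. One sweep

Condition on the vector $\hat u$ before sweep $k$, and let $\theta=\angle(\hat u,u)$. Then $X=2(1-\cos\theta)/h$. Put
$$D=\frac4h-X,\qquad S=\frac{\sin^2\theta}h=X-\frac{hX^2}4=D-\frac{hD^2}4,\qquad G=\frac1p\sum_{i=1}^py_iz_i .$$
Note that $\frac12\min\{X,D\}\le S\le\min\{X,D\}$. Taking the inner product of the update with $u$ gives the exact identity
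$$X'=X+\bar a\cos\theta-2aG,\qquad \bar a=\frac{2(1-\sqrt{1-a^2h})}h\in[a^2,a^2+a^4]. \tag{16}$$

We have $\sum_iz_i^2=pS$. Given the basis, $G$ has mean in $[0,S/2]$ and variance at most $S/p$. Thus
$$|G|\le\sqrt S,\qquad\mathbb EG^2\le S/p+S^2/4. \tag{17}$$

Let $g=\mathbb EG=\mathbb E[z_1T(z_1)]$. The random basis gives $\mathbb Ez_1^2=S$ and $\mathbb Ez_1^4=3pS^2/(p+2)$. Put $\kappa=h+p/(p+2)\le2$. Then
$$g\ge\frac X2-\frac{\kappa X^2}8,\qquad g\ge\frac D2-\frac{\kappa D^2}8,\qquad g\ge\frac{cS}{\sqrt{1+S}}. \tag{18}$$
The first two bounds follow from $zT(z)\ge z^2/2-z^4/24$. The third follows from the Paley–Zygmund bound $\Pr(z_1^2\ge S/2)\ge1/12$.

### F.3. A potential function

The iterate can be far from $u$, or even near $-u$. To control these cases, define
$$\Phi_k(X)=\Big(\frac{4U}{hV}\Big)^3e^{\lambda\Psi(X)},\qquad U=X+\frac1k,\quad V=D+\frac1k,\quad\Psi(X)=\int_0^X\frac{dx}{\sqrt{1+x-hx^2/4}} .$$
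This function increases with $X$. We have $\Psi(X)\le2\theta/\sqrt h\le\pi\sqrt X$ and $4/5\le4/(hV)\le1+kX$. So
$$X^3/2\le\Phi_k(X)\le Ck^3e^{(\pi\lambda+1)\sqrt X}. \tag{19}$$

**Lemma F.2.** *There are universal constants $\lambda,k_0,p_0$ with the following property. If $k\ge k_0$, and either $p\ge p_0$ or $D\ge1/10$, then*
$$\mathbb E\,\Phi_{k+1}(X')\le(1-4/k)\,\Phi_k(X)+Ck^{-4}.$$

*Proof.* Let $\Delta$ denote the change from $(k,X)$ to $(k+1,X')$. Both $S$ and $1/k$ are at most $\min\{U,V\}$. So (16) and (17) give
$$\frac{|\Delta U|}U\le\frac C{\sqrt k},\qquad\mathbb E\Big(\frac{\Delta U}U\Big)^2\le\frac C{pk^2U}+\frac C{k^2},$$
and the same holds for $V$. They also give
$$k\,\mathbb E\Delta U=-4g+\frac{4\cos\theta-1}k+O(k^{-2}),\qquad k\,\mathbb E\Delta V=4g-\frac{4\cos\theta+1}k+O(k^{-2}).$$

As a function of $X$, $S$ is 1-Lipschitz, and $|\Delta X|\le C\sqrt{1+S}/k$. So for large $k$, $1+S$ changes by at most a factor of two along the step. Since $|\Psi''|\le(1+S)^{-3/2}$, we get $\Delta\Psi=\Delta X/\sqrt{1+S}+O(k^{-2})=O(1/k)$.

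Expand $(1+\Delta U/U)^3(1+\Delta V/V)^{-3}e^{\lambda\Delta\Psi}$ with a second-order remainder. For $k$ large in terms of $\lambda$,
$$k\Big(\frac{\mathbb E\Phi_{k+1}(X')}{\Phi_k(X)}-1\Big)\le A_1+A_2+A_3+\frac{C(1+\lambda^2)}k, \tag{20}$$
where, for a constant $C_1$ that does not depend on $\lambda$,
$$A_1=\frac{-12g+(12\cos\theta-3+C_1/p)/k}U,\quad A_2=\frac{-12g+(12\cos\theta+3+C_1/p)/k}V,\quad A_3=-\frac{4\lambda g}{\sqrt{1+S}} .$$
Always $A_3\le0$. We apply (18) in three cases.

- Suppose $X,D\ge1/10$. Then $A_1+A_2\le C/k$ and $S\ge1/20$. Fix $\lambda$ so large that $A_3\le-5$ in this case.
- Suppose $D<1/10$. Then $12g\ge5D$ and $\cos\theta\le-0.95$. For $p\ge p_0=3C_1$, we get $A_1\le0$ and $A_2\le(-5D-5/k)/V=-5$.
- Suppose $X<1/10$. Then $12g\ge5X$, so $A_1\le-5+C/(kU)$. Also $A_2\le C/k$ and $\Phi_k(X)\le CU^3$.

For large $k_0$, the right side of (20) is therefore at most $-\frac92+\mathbf 1\{X<\frac1{10}\}\frac C{kU}$. This exceeds $-4$ only if $X<1/10$ and $U\le2C/k$. In that case the extra contribution to $\mathbb E\Phi_{k+1}(X')$ is at most $C'U^2/k^2\le C''k^{-4}$. ∎

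### F.4. Sharp moment bounds

Let $X_k$ be the value of $X$ before sweep $k$.

**Lemma F.3.** *If $\mathbb EX_k^3\le Ck^{-3}$ for $k_0\le k\le K$, then*
$$\mathbb EX_K\le\frac{4(K+\gamma\ln K+C')}{(K-1)(K-2)} .$$

*Proof.* By Jensen's inequality, $\mathbb EX_k\le C/k$ and $\mathbb EX_k^2\le C/k^2$. Since $\cos\theta=1-hX/2$, (16) and (18) give
$$\mathbb E[X'\mid X]\le(1-a-a^2h/2)X+a^2+a^4+a\kappa X^2/4 .$$
Put $\nu_k=(k-1)(k-2)\,\mathbb EX_k$. Multiplying by $k(k-1)$ gives
$$\nu_{k+1}\le\Big(1-\frac{2h}{k^2}\Big)\nu_k+4-\frac4k+\frac{\kappa k}2\,\mathbb EX_k^2+\frac{16}{k^2}. \tag{21}$$
In particular $\nu_k\le4k+C\ln k$, so $\mathbb EX_k\le4/k+Ck^{-3/2}$.

Next, $0\le X'\le X+\bar a-2aG$. Square this and use (17), (18) and $g\ge0$:
$$\mathbb E[X'^2\mid X]\le(1-2a)X^2+(2\bar a+4a^2/p)X+\bar a^2+a^2X^2+a\kappa X^3/2 .$$
With $\beta=16(1+2/p)$, this yields
$$\mathbb EX_{k+1}^2\le(1-4/k)\,\mathbb EX_k^2+2\beta k^{-3}+Ck^{-7/2}.$$
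Since $(k+1)^{-s}\ge k^{-s}(1-s/k)$ for $s>0$, induction gives $\mathbb EX_k^2\le\beta k^{-2}+C'k^{-5/2}$.

Insert this into (21), and note that $\kappa\beta/2=8(1+h+2/B^2)$. For $e_k=(\nu_k-4k)_+$, we obtain
$$e_{k+1}\le e_k+\frac{-8h-4+8(1+h+2/B^2)}k+Ck^{-3/2}=e_k+\frac{4\gamma}k+Ck^{-3/2}.$$
Hence $e_K\le4\gamma\ln K+C$. ∎

### F.5. Putting it together

**Proof of Theorem 4.7.** By Lemmas 4.2 and F.1, the search alone gives $\mathbb EL\le C(q+2^{-b})$. So if $m$ is below a small constant, $b=\log_2(1/\varepsilon)+O(1)$ suffices and the theorem follows.

If $m$ lies between that constant and a large constant $m_0$, run the algorithm for target error $q/m_0$. This changes (1) by $O(p)$. We may therefore assume $m\ge m_0$, and we take $b=\lceil\log_2(1/q)\rceil$.

*Dimensions $d\ge d_0$.* Choose $d_0$ so that $p\ge p_0$ and so that Lemma F.1 bounds the exponential moment in (19). Then $\mathbb E\Phi_{k_0}(X_{k_0})\le C$. Lemma F.2 and induction give $\mathbb E\Phi_k(X_k)\le Ck^{-3}$. By (19), Lemma F.3 applies. With Lemma 4.2, it gives
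$$\mathbb EL\le\frac q4\,\mathbb EX_K\le\frac q{K-\gamma\ln K-C}. \tag{22}$$
This is at most $\varepsilon=q/m$ for $K=\lceil m+\gamma\ln m+C'\rceil$. The number of labels is at most $p(b+7+K)\le\widetilde N(\varepsilon)+Cp$.

*Dimensions $3\le d<d_0$.* Let $X_0$ be the value of $X$ after the search. By Lemma F.1, there is a constant $C_2$ with $\Pr(\sqrt{X_0}>C_2\ln m)\le m^{-8}$. Let $\ell=\lceil C_3\ln m\rceil$, with $C_3$ large. Sweep $k$ turns $\hat u$ through a fixed angle of at most $\pi\sqrt h/k$, which we may assume is at most $\pi/12$. We make two changes to the algorithm.

1. Before the usual sweeps, perform $\ell$ extra sweeps with $a=2/k_0$.
2. If $B\le m$, hold a *vote* after the search, and again whenever the turning angles since the last vote add up to at least $\pi/12$. A vote queries the point $\hat u$ itself $\ell$ times, and negates $\hat u$ if the mean label is below $-1/6$.

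There are $O(\ell)$ votes, so the changes cost $O(\ln^2m)$ labels.

Say that the run *fails* if $\sqrt{X_0}>C_2\ln m$, if a vote negates $\hat u$ when $\theta\le\pi/2$, or if a vote keeps $\hat u$ when $\theta\ge2\pi/3$. Since $B\ge\sqrt2$, we have $\tanh(B/4)>1/3$. By Hoeffding's inequality, each vote fails with probability at most $e^{-\ell/72}$. So the run fails with probability at most $2m^{-8}$.

Until failure, votes never increase $X$, and every sweep starts with $\theta\le3\pi/4$. For $B\le m$, the votes ensure this. For $B>m$, it holds because $\theta\le C\sqrt h\ln m\le C'(\ln m)/m$. In both cases $D\ge1/10$, so Lemma F.2 applies. Replace $X$ and $\Phi$ by zero from the time of failure onward. The one-step inequalities in Lemmas F.2 and F.3 remain valid.

Since $\Phi_k\le(1+1/k)^3\Phi_{k+1}$ and $(1+1/k)^3(1-4/k)\le1-1/k$, each extra sweep satisfies
$$\mathbb E\Phi_{k_0}(X')\le(1-1/k_0)\,\Phi_{k_0}(X)+C .$$
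By (19), the initial potential is at most $Cm^{(\pi\lambda+1)C_2}$. For large $C_3$, its mean after the extra sweeps is therefore at most $C$. The argument for (22) now bounds the contribution of the runs that do not fail.

Failed runs contribute at most $Cq/m^2$. If $B\le m$, this holds because $L\le1$ and $q\ge c/m$. If $B>m$, the actual iterates always satisfy $\sqrt{X_K}\le\sqrt{X_0}+C\ln m$, and the bound follows from $L\le qX_K/4$ and Cauchy–Schwarz. Increasing the constant in $K$ absorbs this contribution. ∎
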